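# PSPACE-Hardness of Stochastic Inventory Control Models with Lost Sales and I.I.D. Demands

Claude

*Autonomous unpublished manuscript*

In this paper, we prove that the classical single-item inventory model with lost sales is hard to solve exactly when the lead time $L$ is part of the input. The demands are independent and identically distributed on $\{0,\dots,M\}$. The probabilities are written in binary, and all other inputs in unary. For any fixed positive rational holding cost and lost-sales penalty, deciding whether a given order is optimal is PSPACE-complete over a finite horizon. It is PSPACE-hard over an infinite horizon, with either discounted or average cost.

We show that one demand distribution can force every optimal policy to evaluate a prescribed network of threshold gates. It follows that time $2^{o(L)}$ does not suffice under the Exponential Time Hypothesis, and that optimal policies have no polynomial-size circuits unless PSPACE $\subseteq$ P/poly. These results concern exact optimization, and the cost differences involved are exponentially small. If correlated demands, side information and time-dependent holding costs are allowed, we also show that no deterministic polynomial-time policy has a constant worst-case guarantee unless P = NP.

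*Key words:* Inventory; Lost Sales; Lead Times; Computational Complexity; Curse of Dimensionality

*MSC2000 Subject Classification:* Primary: 90B05; Secondary: 68Q17, 90C39

## 1. Introduction

In this paper, we study the computational complexity of the single-item, periodic-review inventory problem with lost sales and a positive lead time. Since the 1950s this problem has been regarded as intractable, because the state of its dynamic program has one coordinate for each period of the lead time. A large state space, however, does not prove that a problem is hard. We supply a proof, and it applies to the textbook version of the model, with stationary linear costs and independent, identically distributed (i.i.d.) demands.

The model with backlogged demands shows why a proof is needed. Its natural state is the same vector of on-hand inventory and outstanding orders, called the *pipeline vector*. Yet only the sum of the coordinates matters, and with i.i.d. demands it is optimal to order up to a quantile of the lead-time demand [22]. Nothing known so far ruled out a subtler shortcut for lost sales.

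Karlin and Scarf [11] showed that base-stock policies are not optimal when sales are lost. Morton [15] proved that the optimal order is monotone in each coordinate of the pipeline vector, with bounded sensitivity. Zipkin [24] traced these properties to the $L^\natural$-convexity of the cost-to-go function. This structure has not led to an efficient exact algorithm, and exact computations have been limited to short lead times [23]. We refer to [1] for a survey.

Attention has therefore turned to approximations. Levi, Janakiraman and Nagarajan [13] extended the dual-balancing policy of Levi, Pál, Roundy and Shmoys [14] to lost sales. For independent demands on $\{0,\dots,M\}$, their policy costs at most twice the optimum and is computed in time polynomial in $M$, $L$ and the horizon. They remarked that exact optimization appears to be very difficult in the same setting, but left this unproved. Later work established the asymptotic optimality of base-stock policies for large penalties [9] and of constant orders for long lead times [5, 21]. Chen, Dawande and Janakiraman [3] gave an additive approximation scheme for a fixed lead time. Recent guarantees for continuous review appear in [8, 20].

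Much less is known about lower bounds. Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [7] proved that single-item stochastic inventory control is #P-hard. Their result needs nonidentical demands whose values are written in binary. It does not involve the lead time, and their problem becomes easy when the values are written in unary. Papadimitriou and Tsitsiklis [17] proved that the control of queueing networks is EXP-complete, using networks whose routing is part of the input. We know of no earlier hardness result for the lost-sales model with i.i.d. demands.

Our main result is that, for i.i.d. demands with support written in unary, finding an optimal order is PSPACE-hard under each of the three standard cost criteria (Theorems 4.1 and 5.1). Over a finite horizon the problem is PSPACE-complete. The same finite-horizon problem is solvable in polynomial time if demand is backlogged or if $L$ is fixed. Thus, the hardness comes from the combination of lost sales and a long lead time. Moreover, offline computation does not help. There is one instance of each size whose optimal policy decides all quantified Boolean formulas of a corresponding size (Theorem 4.2).

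The difficulty in the proof is that the model offers almost nothing to work with. The cost is convex, each decision is a single number, and all periods share one demand distribution. We overcome this with two ideas.

First, we perturb a two-point distribution under which all inventory levels from $0$ to $M$ cost the same. The perturbation then acts as an arbitrary convex cost on sums of consecutive orders. These sums are differences of the truncated inventory positions of [13].

Second, we arrange for the optimal orders to stay near a profile whose relevant partial sums are all different. A small probability mass at one demand value then couples exactly one pair of periods. In this way a stationary distribution can encode a nonstationary circuit.

We borrow the use of geometrically decreasing weights to simulate a circuit from work on minimum cuts [6, 12], and the use of random moves to simulate quantifiers from [16].

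Our instances have cost differences that are exponentially small in $L$. They do not exclude approximation schemes for i.i.d. demands, and they say nothing about particular families such as the Poisson distribution.

Section 2 defines the model. Section 3 contains the construction and its analysis, and Section 4 derives the complexity results. Section 5 treats average cost, fractional orders, dual sourcing and correlated demands.

## 2. The Lost-Sales Model

We number the periods $1-L,\dots,T$, so that the first order arrives in period 1. Let $X_t$ be the *delivery* in period $t$, that is, the nonnegative integer quantity ordered at the beginning of period $t-L$. Orders that would arrive after period $T$ are taken to be zero. The demands $D_t$ are i.i.d. on $\{0,\dots,M\}$ with distribution function $G$. The inventory on hand after the delivery and before the demand satisfies

$$I_t=(I_{t-1}-D_{t-1})^+ + X_t .$$

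The pipeline vector in period $s$ is $(X_{s+L-1},\dots,X_{s+1},I_s)$. The *inventory position* is the sum of its coordinates and the order just placed.

Period $t$ contributes $\alpha^t C(I_t)$ to the expected cost, where

$$C(i)=E[h(i-D)^+ + p(D-i)^+].$$

There is no ordering cost. Throughout, $h>0$, $p>0$ and $\alpha\in(0,1]$ are fixed rational constants. We write $\eta=p/(p+h)$ and $\bar\eta=1-\eta$, so that

$$C(i+1)-C(i)=(h+p)\,(G(i)-\eta). \tag{1}$$

We consider a finite horizon, and an infinite horizon with $\alpha<1$. The average-cost criterion, for which $\alpha=1$, is treated in Section 5.1.

An instance of the *optimal order problem* consists of $L$, $M$, the demand probabilities, the horizon if it is finite, a pipeline vector and an integer $q$. The question is whether it is optimal to order $q$ at this pipeline vector. The probabilities are rationals written in binary, and everything else is written in unary.

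### 2.1 Dynamic Programming Formulation

For $L\ge2$, the optimal cost-to-go satisfies

$$V_s(q_{L-1},\dots,q_1,i)=C(i)+\alpha\min_{q\ge0}E\,V_{s+1}\big(q,q_{L-1},\dots,q_2,(i-D)^++q_1\big).$$

The case $L=1$ is similar. For finite $T$, no order needs to exceed $(T+L)M$, and all values are rationals with a common denominator of polynomial length. Evaluating the recursion depth-first shows that the finite-horizon optimal order problem is in PSPACE.

We mostly study a system that starts empty. Demands before period 1 are then lost under every policy and carry no information. A policy that uses them, or that randomizes, is a mixture of policies that do not, and it is optimal only if almost all of those policies are. Hence, we regard $X_t$ as a function of the *information set* $F_t=(D_1,\dots,D_{t-L-1})$.

Optimality will be used only through the following property. Fix the initial pipeline vector, and view the deliveries of a policy as functions of past demands. A policy $P$ is *unimprovable* if, whenever a policy $P'$ differs from $P$ in only finitely many periods, the series

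$$\sum_t\alpha^tE[C(I'_t)-C(I_t)]$$

converges to a nonnegative limit. Optimal finite-horizon and discounted policies are clearly unimprovable.

## 3. Threshold Networks in the Lost-Sales Model

In this section, we define a model of computation and show that optimal policies can be forced to carry it out.

### 3.1 Threshold Networks

Let $L\ge3$ and $N=2L-2$. A *threshold network* has nodes $t=L,\dots,N$. Each node has a coin $B_t$. We set $B_L=B_{L+1}=1$. The other coins are independent, and each equals 1 with probability $\bar\eta$ and 0 otherwise.

The nodes have distinct *ranks* in $\{1,\dots,L-1\}$, which need not follow the order of time. Node $t$ has a rational threshold $\theta_t$ and a set $\mathcal S_t$ of nodes of smaller rank. By induction on the rank, its *value* is

$$Y^*_t=B_t\cdot\mathbb 1\Big(\sum_{s\in\mathcal S_t}E[Y^*_s\mid B_L,\dots,B_t]>\theta_t\Big). \tag{2}$$

Thus, a node may depend on forecasts of later nodes. We assume that we are given a rational *margin* $\zeta\in(0,1/3]$ such that the sum in (2) always differs from $\theta_t$ by at least $\zeta$.

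An *assignment* is a sequence $Y=(Y_L,\dots,Y_N)$ of integer-valued random variables in which $Y_t$ is a function of $B_L,\dots,B_t$. Put

$$w_t=\zeta^{\mathrm{rank}(t)},\qquad W_0=\sum_t2w_t(|\mathcal S_t|+|\theta_t|),\qquad W_1=\alpha^{-N}(W_0+1),\qquad W_2=W_0+W_1+1,$$

and define

$$\Psi(Y)=E\sum_{t=L}^N\Big[W_2\,\mathrm{dist}(Y_t,\{0,1\})+\alpha^tW_1(1-B_t)Y_t+w_t\Big(\sum_{s\in\mathcal S_t}|Y_t-Y_s|+(2\theta_t-|\mathcal S_t|)Y_t\Big)\Big].$$

**LEMMA 3.1** *One can compute in polynomial time a rational $\delta>0$ such that $\Psi(Y)\ge\Psi(Y^*)+\delta$ for every assignment $Y\ne Y^*$.*

PROOF. We change a single $Y_t$ by one unit, on a single outcome of $(B_L,\dots,B_t)$, and condition on that outcome. The terms carrying the weights $w$ change by at most $W_0$ in total.

If $Y_t\notin\{0,1\}$, moving it toward $\{0,1\}$ lowers $\Psi$, since $W_2>W_0+W_1$. Hence, a minimizer exists and every minimizer is binary. Since $\alpha^tW_1>W_0$, a minimizer also has $Y_t=0$ whenever $B_t=0$.

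Suppose that a minimizer agrees with $Y^*$ at all nodes of smaller rank than $t$, and that $B_t=1$. For binary numbers, $|y-y'|=y+y'-2yy'$. Thus, the term of weight $w_t$ depends on $Y_t$ only through

$$2w_tY_t\Big(\theta_t-\sum_{s\in\mathcal S_t}E[Y_s^*\mid B_L,\dots,B_t]\Big).$$

Correcting a wrong value of $Y_t$ lowers this by at least $2\zeta w_t$. The only other terms affected belong to nodes of larger rank, and they rise by at most $w_t\zeta/(1-\zeta)<2\zeta w_t$. So $Y^*$ is the unique minimizer.

Finally, all values of $\Psi$ are integer multiples of one rational $\delta$, obtained from the denominators of the coefficients and of the coin probabilities. □

### 3.2 The Demand Distribution

We shall construct a bounded nondecreasing function $\gamma$ on the nonnegative integers and set

$$G(d)=\eta+\lambda\gamma(d)\quad(0\le d<M),\qquad G(M)=1, \tag{3}$$

where $\lambda$ is very small. Let $g(i)=\sum_{d<i}\gamma(d)$. By (1), we have $C(i)=C(0)+(h+p)\lambda g(i)$ for $i\le M$.

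**The two-point system.** To first order in $\lambda$, the model behaves like the following *two-point system*. It starts empty. Each demand is $0$ with probability $\eta$. Otherwise the demand is $M$, and it clears the entire inventory. Period $u\ge1$ costs $\alpha^ug(I_u)$, and the horizon is infinite. We identify the coin $B_t$ with $\mathbb 1(D_{t-L-1}=M)$ for $L+2\le t\le N$.

Let $K_u$ be the number of deliveries on hand in period $u$, so that $I_u=X_{u-K_u+1}+\dots+X_u$. Then $\Pr(K_u\ge\ell)=\eta^{\ell-1}$ for $\ell\le u$. Delivery $t$ is on hand in period $u\ge t$ exactly when $K_u>u-t$. For a random sequence $(Z_u)$, write

$$\langle Z_u\rangle_t=E\Big[\sum_{u\ge t}\alpha^{u-t}\,\mathbb 1(K_u>u-t)\,Z_u\ \Big|\ F_t\Big].$$

Conditionally on $F_t$, adding a unit to $X_t$ changes the cost by $\alpha^t\langle\gamma(I_u)\rangle_t$. Removing a unit saves $\alpha^t\langle\gamma(I_u-1)\rangle_t$.

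We have $\langle1\rangle_t\le1/\bar\eta$. Also, $\langle\mathbb 1(K_u=1)\rangle_t$ equals $\bar\eta$ for $t\ge2$ and equals 1 for $t=1$. Let

$$R(\ell)=\sum_{j\ge0}\alpha^j\eta^{\max\{\ell-1,\,j\}}.$$

For $\ell\le L+1$ and $u\ge t$, the event $K_u\ge\max\{\ell,u-t+1\}$ involves only demands from period $t-L$ on, so it is independent of $F_t$. Therefore,

$$\langle\mathbb 1(K_u\ge\ell)\rangle_t=R(\ell)\ \text{ if }t\ge\ell,\qquad \langle\mathbb 1(K_u\ge\ell)\rangle_t\le R(\ell)-\eta^{\ell-1}\ \text{ if }t<\ell, \tag{4}$$

with equality in the second case when $t=\ell-1$.

Define

$$\kappa=\frac{\bar\eta}{2L},\qquad\Delta=\kappa\bar\eta\eta^{L-1}\alpha^L,\qquad\phi=R(2)+R(L)+\kappa R(L+1),$$

$$\phi_t=\phi+\kappa\bar\eta\eta^{L-1}\sum_{u=t}^N\alpha^{u-t}\qquad(L\le t\le N+1).$$

Using $R(\ell)\le1/\bar\eta$ and $R(L)\le L\eta^{L-1}/\bar\eta$, we obtain

$$\phi_t-\phi_{t+1}\ge\Delta,\qquad\Delta\le\phi\le\phi_t\le3/\bar\eta,\qquad\kappa R(L)\le\eta^{L-1}/2,\qquad\Delta\le\eta^{L-1}/6. \tag{5}$$

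**The baseline.** Let $a=32L^3$ and $A=8L^2$. The *baseline* deliveries are

$$\bar x_t=\begin{cases}a+A,&1\le t<L,\\ a-4(N+1-t),&L\le t\le N,\\ a,&t>N.\end{cases}$$

A *window* $(s,u]$ is the set of periods $s+1,\dots,u$. Its *value* is $v(s,u)=\bar x_{s+1}+\dots+\bar x_u$. We use two elementary facts about a sum of $\ell$ numbers from $[a-4L,\,a+A]$.

- **(W1)** If $\ell\le L+2$, the sum differs from $\ell a$ by at most $a/2-2$.
- **(W2)** If $\ell\le L$ and one of the numbers is $a+A$, the sum is at least $\ell a+4L^2$.

Put $v_1=(L-\frac12)a$, $v_2=La+2L^2$ and $v_3=(L+\frac32)a$. By (W1), $v_1$ separates windows of length $L-1$ from those of length $L$, and $v_3$ separates length $L+1$ from length $L+2$. By (W2), $v_2$ separates the windows of length $L$ that contain a period before $L$ from those that do not.

We write $\gamma=\gamma_0+\gamma_1$. The small part $\gamma_1$ encodes the network. The large part $\gamma_0$ holds the deliveries near the baseline.

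**The function $\gamma_1$.** A *step of height $j$ at $v$* is the function $j\cdot\mathbb 1(d\ge v)$. Let $\tau>0$ be a scale to be fixed shortly, and let $\omega(s,t)=\alpha^t\bar\eta\eta^{t-s-1}$. The function $\gamma_1$ is the sum of the following steps.

- **(a)** For each node $t$ and each $s\in\mathcal S_t$, a step of height $2\tau w_t/\omega(s',t')$ at $v(s',t')$, where $s'=\min\{s,t\}$ and $t'=\max\{s,t\}$.
- **(b)** For each node $t$, steps of height $\tau W_2/\omega(L-1,t)$ at $v(L-1,t)$ and at $v(L-1,t)+1$.
- **(c)** A step of height $\nu=\tau W_1/\eta^L$ at $v_3$.

Let $\epsilon$ be the total height of these steps. Let $\bar I_u$ be the inventory of the two-point system under the baseline deliveries. Then $\gamma_1(\bar I_u-1)$ is a function of $(u,K_u)$. It equals $\epsilon-\nu$ when $K_u=L+1$, and $\epsilon$ when $K_u\ge L+2$.

Fix a node $t$. In computing $\langle\gamma_1(\bar I_u-1)\rangle_t$, the information $F_t$ matters only in the term $u=t$, on the event $K_t\ge L+1$. For $t>L$ this event has conditional probability $\eta^L$, and on it $K_t\ge L+2$ holds exactly when $B_t=0$. Therefore,

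$$\langle\gamma_1(\bar I_u-1)\rangle_t=e_t+\nu\eta^L(1-B_t) \tag{6}$$

for a constant $e_t\in[0,\epsilon/\bar\eta]$. This constant is a finite sum plus a geometric series, so it can be computed in polynomial time.

Next, rewrite $\Psi$ using the identities

$$\mathrm{dist}(y,\{0,1\})=y^++(y-1)^+-y,\qquad|Y_t-Y_s|=2(Y_{t'}-Y_{s'})^+-Y_{t'}+Y_{s'}.$$

Collecting the linear terms gives explicit rationals $c_t$ such that

$$\Psi(Y)=E\sum_{t=L}^N\Big[W_2\big(Y_t^++(Y_t-1)^+\big)+2w_t\sum_{s\in\mathcal S_t}(Y_{t'}-Y_{s'})^++\alpha^tW_1(1-B_t)Y_t+c_tY_t\Big]. \tag{7}$$

Define $\mu_N,\dots,\mu_L$ by

$$\alpha^N\mu_N=\tau c_N,\qquad\alpha^t\mu_t=\tau c_t+\alpha^{t+1}\big(\mu_{t+1}+\nu\eta^L\Pr(B_{t+1}=0)\big). \tag{8}$$

The numbers $\epsilon$ and $\mu_t$ are proportional to $\tau$. We fix a rational $\tau$ of polynomial length such that

$$\epsilon/\bar\eta\le\Delta/10\qquad\text{and}\qquad|\mu_t|\le\Delta/10\ \text{ for all }t. \tag{9}$$

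**The function $\gamma_0$.** Put $\sigma_t=\mu_t-\phi_t-e_t$. For $d<a+A$, define $\gamma_0$ by

$$\bar\eta\,\gamma_0(d)=\begin{cases}-4/\bar\eta,&d\le\bar x_L-2,\\ \sigma_t,&\bar x_t-1\le d\le\bar x_t+2\quad(L\le t\le N),\\ -\phi-\Delta/2,&d=a-1,\\ -\phi+\Delta/2,&a\le d<a+A.\end{cases}$$

For $d\ge a+A$, let

$$\gamma_0(d)=1+\mathbb 1(d\ge v_1)+\kappa\,\mathbb 1(d\ge v_2).$$

By (9), $\sigma_t$ lies in $[-\phi_t-\Delta/5,\,-\phi_t+\Delta/10]$. Together with (5) and $\phi_{N+1}=\phi$, this shows that $\gamma_0$ is nondecreasing and is negative below $a+A$. Thus $\gamma$ is nondecreasing, and $-\Gamma\le\gamma\le3$, where $\Gamma=4/\bar\eta^2$.

**The parameters $\lambda$ and $M$.** For an integer $k\ge1$, let

$$\lambda=2^{-k},\qquad T_1=6L+\lceil4k/\bar\eta\rceil,\qquad M=2aT_1+1,\qquad\xi=100\,aL\Gamma^2T_1^2\lambda.$$

Choose the least $k$ such that

$$16\lambda\Gamma^2\le\bar\eta^2(\eta/2)^L,\qquad T_1\ge\Gamma+1,\qquad\xi<\min\{\tau\delta,\ \alpha^{6L}\Delta/4\}. \tag{10}$$

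Then $k$, $T_1$ and $M$ are polynomial in the encoding length of the network, and (3) defines a distribution. It satisfies $\Pr(D=0)\ge\eta/2$ and $\Pr(D=M)\ge\bar\eta/2$. It can be coupled with the two-point demand so that the two differ with probability at most $2\lambda\Gamma$. In particular, $\Pr(0<D<M)\le2\lambda\Gamma$.

### 3.3 Analysis - The Two-Point System

We first show that, around the baseline, the cost of the two-point system reproduces $\Psi$.

Given an assignment $Y$, put $Y_s=0$ for $s<L$ and $Y_s=Y_N$ for $s>N$. Consider the deliveries

$$X_t=\bar x_t+Y_t-Y_{t-1}\qquad(t\le3L), \tag{11}$$

which we assume to be nonnegative. The deliveries after period $3L$ are arbitrary fixed functions of the demands. Let $\Phi(Y)$ be the expected difference in cost between these deliveries and those obtained with $Y=0$.

**LEMMA 3.2** *For each such assignment, $\Phi(Y)\ge\tau\Psi(Y)$. Equality holds if $Y$ is binary.*

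PROOF. In period $u$, the assignment changes the inventory by $Z_u=Y_u-Y_{u-K_u}$. This vanishes unless the window $(u-K_u,u]$ contains a node. Call such windows *active*.

An active window that extends beyond period $3L$ contains at least $L+2$ periods up to $3L$. When $Y=0$, its inventory therefore exceeds $v_3+1$, in the range where $\gamma$ is constant. So the deliveries after period $3L$ do not affect any value of $\gamma$ used below, and we write $\bar I_u$ for the inventory with $Y=0$.

Let $J(v)=\gamma(v)-\gamma(v-1)$. Since $\gamma$ is nondecreasing, for each integer $z\ge-v$,

$$g(v+z)-g(v)\ge\gamma(v-1)z+J(v)z^++J(v+1)(z-1)^+, \tag{12}$$

with equality if $|z|\le1$. We apply (12) with $v=\bar I_u$ and $z=Z_u$, multiply by $\alpha^u$, sum over $u$ and take expectations.

*The terms containing $J$.* We claim that if an active window has value $v$, then the only steps of $\gamma$ at $v$ or $v+1$ are those placed for this very window in (a) and (b).

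All window values are multiples of 4. An active window of length one has value at most $a-4$, and the steps of $\gamma_0$ below $a$ lie at points congruent to 3 modulo 4. A longer window has value above $a+A$, and by (W1) and (W2) this value differs from each of $v_1,v_2,v_3$ by at least 2.

It remains to check that a window $(s,t]$ with $L-1\le s<t\le N$ shares its value with no other active window. By (W1), equal values force equal lengths, say $\ell\le L-1$. A window of length $\ell$ that contains a period before $L$ has value above $\ell a$, by (W2). The other active windows of length $\ell$ have values below $\ell a$, and these values increase strictly with the starting period. This proves the claim.

For such a window $(s,t]$, the event $K_t=t-s$ depends only on $D_s,\dots,D_{t-1}$. Since $s>t-L$, it is independent of $(Y_s,Y_t)$. Its probability times $\alpha^t$ is $\omega(s,t)$. By the choice of heights in (a) and (b), the terms containing $J$ add up to $\tau$ times the first two groups of terms in (7).

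*The linear terms.* The quantity $Z_u$ is the sum of $Y_t-Y_{t-1}$ over the nodes $t$ in the window. Hence, the linear terms add up to

$$\sum_{t=L}^N\alpha^t\,E\big[(Y_t-Y_{t-1})\,\langle\gamma(\bar I_u-1)\rangle_t\big]. \tag{13}$$

We claim that $\langle\gamma_0(\bar I_u-1)\rangle_t=\sigma_t+\phi_t$. The event $K_t=1$ contributes $\sigma_t$. When $K_u\ge2$,

$$\gamma_0(\bar I_u-1)=1+\mathbb 1(K_u\ge L)+\kappa\,\mathbb 1(K_u\ge L+1)+\kappa\,\mathbb 1(K_u=L,\ u\le N).$$

Here we used that a window of length $L$ contains a period before $L$ exactly when it ends by period $N$. For $t>L$, the claim follows from (4) and $\Pr(K_u=L\mid F_t)=\bar\eta\eta^{L-1}$.

For $t=L$, the third term contributes $\kappa\eta^L$ less. The fourth contributes $\kappa\eta^L$ more, because $\Pr(K_L=L)=\eta^{L-1}$. So the claim holds in this case too.

Combining the claim with (6) gives

$$\langle\gamma(\bar I_u-1)\rangle_t=\mu_t+\nu\eta^L(1-B_t).$$

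The coin $B_t$ is independent of $Y_{t-1}$, and $\nu\eta^L=\tau W_1$. By (8), the sum (13) therefore equals $\tau$ times the last two groups of terms in (7).

Finally, if $Y$ is binary then $|Z_u|\le1$, so (12) is tight. □

### 3.4 Analysis - The Actual Demands

We now return to the model with distribution (3) and a horizon $T\ge T_1$, possibly infinite. We subtract $C(0)$ from each period's cost and divide by $(h+p)\lambda$. The cost of raising the inventory from $d$ to $d+1$ is then $\gamma(d)$ for $d<M$, and $\Lambda=\bar\eta/\lambda$ for $d\ge M$.

**LEMMA 3.3** *Let $P$ be unimprovable.*

*(i) Whatever the initial pipeline vector, $P$ never places a positive order that brings the inventory position above $M$.*

*(ii) If the system starts empty, every delivery of $P$ is at most $a+A$.*

PROOF. Remove one unit from a positive delivery $X_t$ on one information set, and keep all other deliveries unchanged. The inventory is then lower by one from period $t$ through the first period $u\ge t$ with $D_u\ge I_u$. All costs below are discounted to period $t$.

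In any period with $I_u\le M$, the difference ends with probability at least $\bar\eta/2$. Only such periods can contribute a negative saving. Thus, from any point on, the negative savings amount to at most $2\Gamma/\bar\eta$ in expectation.

(i) Suppose that the order brought the inventory position above $M$. With probability at least $(\eta/2)^L$, there is no demand during the lead time, and the saving in period $t$ is $\Lambda$. By (10), $\Lambda(\eta/2)^L>2\Gamma/\bar\eta$, so the removal is an improvement.

(ii) By (i), the inventory never exceeds $M$. If $X_t>a+A$, the saving in period $t$ is at least 1. A later saving can be negative only after a demand strictly between $0$ and $M$. Such a demand occurs before the difference ends with probability at most $4\lambda\Gamma/\bar\eta$. Hence, the expected saving is at least $1-8\lambda\Gamma^2/\bar\eta^2>0$. □

For the rest of this section, $P$ is an unimprovable policy for the system that starts empty. An information set is *regular* if all demands in it are $0$ or $M$. Regular information sets have positive probability, so $P$ can also be run in the two-point system. The next lemma shows that it is almost unimprovable there.

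**LEMMA 3.4** *Let $f_t$ be a regular information set with $t\le6L$. Obtain $P'$ from $P$ by changing some of $X_t,\dots,X_{6L}$, on the event $F_t=f_t$, to values in $[0,2a]$. Then, in the two-point system,*

$$E\Big[\sum_u\alpha^u\big(g(I'_u)-g(I_u)\big)\ \Big|\ f_t\Big]\ge-\xi.$$

PROOF. The corresponding difference in the actual model is nonnegative. We show that the two differences are within $\xi$ of each other.

All deliveries of both policies are at most $2a$. Hence, both inventories are below $M$ up to period $T_1$, and $|I'_u-I_u|\le12aL$ for all $u$.

Couple the actual and two-point demands that are not in $f_t$. With probability at least $1-2\lambda\Gamma T_1$ they agree through period $T_1$, and then the terms with $u\le T_1$ coincide. In either system these terms add up to at most $12aL\Gamma T_1$ in absolute value. They therefore contribute an error of at most $48aL\Gamma^2T_1^2\lambda$.

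A demand of $M$ in any of the periods $6L,\dots,T_1$ makes $I'$ and $I$ equal forever. The probability that no such demand occurs is at most $(1-\bar\eta/2)^{T_1-6L}\le\lambda^2$.

Suppose that none occurs. In the actual model, $I_u\le M$ by Lemma 3.3, and $12aL+2a\le M$. So two consecutive demands of $M$ make the inventories equal. This takes at most $8/\bar\eta^2=2\Gamma$ further periods in expectation. The periods after $T_1$ thus contribute at most $12aL\cdot\Lambda\cdot2\Gamma\lambda^2\le24aL\Gamma\lambda$ in absolute value.

In the two-point system these periods contribute at most $12aL\Gamma\lambda^2/\bar\eta\le24aL\Gamma\lambda$. The three bounds add up to at most $\xi$. □

**LEMMA 3.5** *On regular information sets, $X_t=a+A$ for $t<L$, and $X_t=a$ for $N<t\le3L$.*

PROOF. We work in the two-point system. Apply Lemma 3.4 to the addition or removal of one unit, and use (10). For every $t\le6L$,

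$$\langle\gamma(I_u)\rangle_t>-\Delta/4,\qquad\text{and}\qquad\langle\gamma(I_u-1)\rangle_t<\Delta/4\ \text{ if }X_t>0. \tag{14}$$

By (9), $\gamma_1$ contributes between $0$ and $\Delta/10$ to each left-hand side. We prove four bounds in turn. In each case we assume that the bound fails and contradict (14).

*Step 1: $X_t\ge a-4L$ for $t\le6L$.* Otherwise, the event $K_t=1$ contributes at most $-4/\bar\eta$ to $\langle\gamma_0(I_u)\rangle_t$. All other events contribute at most $3/\bar\eta$. Hence, $\langle\gamma(I_u)\rangle_t\le-1+\Delta/10$.

*Step 2: $X_t\ge a+A$ for $t<L$.* Otherwise, the event $K_t=1$ contributes at most $-\phi+\Delta/2$. All deliveries are at most $a+A$, so for $K_u\ge2$ we have $\gamma_0(I_u)\le1+(1+\kappa)\mathbb 1(K_u\ge L)$. By (4) and (5), these events contribute at most

$$R(2)+(1+\kappa)\big(R(L)-\eta^{L-1}\big)\le\phi-\eta^{L-1}/2\le\phi-3\Delta.$$

Hence, $\langle\gamma(I_u)\rangle_t<-2\Delta$. With Lemma 3.3(ii), this proves the first assertion of the lemma.

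*Step 3: $X_t\le a$ for $L\le t\le4L$.* Otherwise, the event $K_t=1$ contributes at least $-\phi+\Delta/2$ to $\langle\gamma_0(I_u-1)\rangle_t$.

Let $\ell\le L+1$. A window that contains $t$ and has at least $\ell$ periods contains $\ell$ periods no later than $t+L$. By Step 1, its inventory is at least $\ell(a-4L)$. So, for $K_u\ge2$,

$$\gamma_0(I_u-1)\ge1+\mathbb 1(K_u\ge L)+\kappa\,\mathbb 1(K_u\ge L+1).$$

By (4), these events contribute at least $\phi$ when $t>L$. When $t=L$, this bound is short by $\kappa\eta^L$. However, on the event $K_L=L$ we have $I_L-1\ge v_2$, by Step 2 and (W2), which adds $\kappa\eta^{L-1}$. In both cases, $\langle\gamma(I_u-1)\rangle_t\ge\Delta/2$.

*Step 4: $X_t\ge a$ for $N<t\le3L$.* Otherwise, the event $K_t=1$ contributes at most $-\phi-\Delta/2$. A window that contains $t$ and has at most $L$ periods lies within $[L,4L]$. By Step 3, its inventory is at most $K_ua$. So, for $K_u\ge2$,

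$$\gamma_0(I_u)\le1+\mathbb 1(K_u\ge L)+\kappa\,\mathbb 1(K_u\ge L+1).$$

These events contribute at most $\phi$. Hence, $\langle\gamma(I_u)\rangle_t\le-\Delta/2+\Delta/10$. Steps 3 and 4 prove the second assertion. □

The lemmas above combine to give the following theorem.

**THEOREM 3.1** *Given a threshold network and its margin, one can compute in polynomial time an i.i.d. demand distribution on $\{0,\dots,M\}$ and a number $T_1$ with the following property. Let $T\ge T_1$ be finite or infinite, and let the system with lead time $L$ start empty. Then every unimprovable policy has $X_t=a+A$ for $t<L$, and on regular information sets it has*

$$X_L+\dots+X_t=v(L-1,t)+Y_t^*\qquad(L\le t\le N).$$

PROOF. Put $Y_t=X_L+\dots+X_t-v(L-1,t)$ for each node $t$. In the two-point system $Y$ is an assignment, and by Lemma 3.5 the deliveries have the form (11).

Let $P'$ replace $X_L,\dots,X_N$ by the deliveries given by $Y^*$, and keep all others. Lemma 3.4, applied to the empty information set $F_L$, gives $\Phi(Y^*)-\Phi(Y)\ge-\xi$. If $Y\ne Y^*$, then Lemmas 3.1 and 3.2 give

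$$\Phi(Y^*)-\Phi(Y)\le\tau\big(\Psi(Y^*)-\Psi(Y)\big)\le-\tau\delta.$$

This contradicts (10). □

## 4. Computational Issues

We now apply Theorem 3.1 to quantified Boolean formulas. Such a formula has variables $z_1,\dots,z_m$, each preceded by $\exists$ or $\forall$, followed by a conjunction of $n$ clauses. Deciding its truth is PSPACE-complete, even with three literals per clause and alternating quantifiers [19].

**LEMMA 4.1** *Given a formula, one can construct in polynomial time a threshold network with $L=3m+n+3$ and margin $\bar\eta^2\eta/2$ in which $Y_L^*=1$ exactly when the formula is true.*

PROOF. In order of time, the nodes are

$$r_0,\quad o,\quad u_1,\bar u_1,r_1,\quad\dots,\quad u_m,\bar u_m,r_m,\quad\text{and one node for each clause.}$$

The nodes $o$, $u_i$ and $\bar u_i$ have the lowest ranks, empty sets $\mathcal S$ and threshold $-1$. Their values are their coins. The node $o$ only fills period $L+1$, while $u_i$ and $\bar u_i$ stand for the literals $z_i$ and $\neg z_i$.

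The clause nodes come next in rank. Each reads the nodes of its literals and has threshold $1/2$.

Then come $r_m,\dots,r_0$, in this order. Node $r_m$ reads all clause nodes and has threshold $\bar\eta(n-\frac12)$. Node $r_{i-1}$ reads $r_i$. Its threshold is $\bar\eta(\bar\eta^2+\frac12\bar\eta\eta)$ if $z_i$ is existential, and $\bar\eta(\bar\eta^2+\frac32\bar\eta\eta)$ if $z_i$ is universal.

Let $U_m$, a function of the $2m$ literal coins, be the indicator that each clause contains a literal whose coin is 1. Define $U_{i-1}$ as the OR of $U_i(\cdot,1,0)$ and $U_i(\cdot,0,1)$ if $z_i$ is existential, and as their AND otherwise. Each $U_i$ is monotone, and $U_0$ is the truth value of the formula. We claim that $Y^*_{r_i}=B_{r_i}U_i$.

Seen from $r_m$, a clause node has expected value $\bar\eta$ if its clause is satisfied and 0 otherwise. This gives the claim for $i=m$.

Suppose that the claim holds for $i$. Seen from $r_{i-1}$, the expected value of $r_i$ is $\bar\eta$ times the conditional probability that $U_i=1$. By monotonicity, this probability is

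- at most $\bar\eta^2$ if both $U_i(\cdot,1,0)$ and $U_i(\cdot,0,1)$ are 0;
- equal to $\bar\eta^2+\bar\eta\eta$ if exactly one of them is 1;
- at least $\bar\eta^2+2\bar\eta\eta$ if both are 1.

The claim for $i-1$ follows, and so does the margin. Since $r_0$ is node $L$ and $B_L=1$, the proof is complete. □

By Theorem 3.1, in the resulting instance every optimal policy reaches the pipeline vector $(a+A,\dots,a+A,0)$ in period 0 with certainty. There it orders $\bar x_L+1$ if the formula is true and $\bar x_L$ if it is false. By the principle of optimality, this is the only optimal order at that pipeline vector. Together with Section 2.1, this gives our main theorem.

**THEOREM 4.1** *Fix rational $h,p>0$ and $\alpha\in(0,1]$. For i.i.d. demands, with all inputs except the probabilities written in unary, the optimal order problem is PSPACE-complete over a finite horizon. If $\alpha<1$, it is PSPACE-hard over an infinite horizon.*

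We note two consequences. First, computing the optimal finite-horizon cost from a given pipeline vector is also PSPACE-hard, under Turing reductions. Indeed, at the vector above there is no stock on hand. Each of the two candidate orders therefore leads to a known next vector, and it suffices to compare two optimal costs.

Second, $L$ is linear in $m+n$, and the instance has length polynomial in $L$. Under the Exponential Time Hypothesis, 3-SAT cannot be decided in time $2^{o(m+n)}$ [10]. Hence, under this hypothesis, no algorithm solves the optimal order problem in time $2^{o(L)}$ times a polynomial in the input length. Dynamic programming solves our finite-horizon instances in time $2^{O(L\log L)}$, so its exponent on these instances is optimal up to a logarithmic factor.

One might still hope that each instance has an optimal policy with a short description, such as a formula or a small neural network, even if that description is hard to find. The next theorem addresses this possibility.

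**THEOREM 4.2** *Consider the infinite-horizon discounted model with i.i.d. demands. For each $m$, one can construct in time polynomial in $m$ a single lead time and demand distribution with the following property. The truth of any alternating formula with $m$ variables and three literals per clause is determined by the optimal order at a pipeline vector that is computable from the formula in polynomial time.*

*Consequently, unless PSPACE $\subseteq$ P/poly, optimal stationary policies cannot in general be computed by Boolean circuits of size polynomial in the length of the instance.*

PROOF. Use the network of Lemma 4.1 with all $O(m^3)$ possible clauses. Before $r_0$, insert two filler nodes and then one *selector* node per clause. All of these have the lowest ranks, empty sets $\mathcal S$ and threshold $-1$. Each clause node also reads its selector.

The proof of Lemma 4.1 now gives $Y^*_{r_0}=B_{r_0}U_0$, where $U_0$ is the truth value of the formula made of the clauses whose selector coin is 0.

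Given a formula, take the regular information set that selects its clauses and has $B_{r_0}=1$. It has positive probability. By Theorem 3.1, all earlier orders on this information set are known explicitly, and hence so is the pipeline vector. The next order reveals $U_0$. □

The same construction limits what structural results can achieve. Every monotone Boolean function $U$ is a conjunction of clauses without negations. Take two filler nodes, $m$ input nodes, a node like $r_m$ and the clause nodes. We obtain an i.i.d. instance in which, whenever $D_1,\dots,D_m\in\{0,M\}$ and $D_{m+1}=M$, the optimal cumulative order through period $m+2$ is a constant plus

$$U\big(\mathbb 1(D_1=M),\dots,\mathbb 1(D_m=M)\big).$$

Thus, every monotone Boolean function of past demands occurs in some optimal policy. This is an inventory counterpart of the indeterminacy theorem of Boldrin and Montrucchio [2] for growth models.

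## 5. Extensions

### 5.1 Infinite Horizon with Average Cost

Let $\alpha=1$. We call a deterministic stationary policy *average-optimal* if, starting from the empty system, it visits only finitely many pipeline vectors and no policy has a smaller long-run average cost. The optimal order problem asks whether some average-optimal policy orders $q$ at the given vector.

Such a policy exists in our instances. The proof of Lemma 3.3(i) is valid for every discount factor, so optimal discounted policies keep the inventory position at most $M$. Only finitely many stationary policies act on these vectors. One of them is optimal along a sequence of discount factors tending to 1, and it is average-optimal by the usual Abelian inequality.

An average-optimal policy may act arbitrarily at transient vectors. We must therefore show that the vector carrying the answer is recurrent.

**LEMMA 5.1** *In the instances of Section 3, the empty pipeline vector is recurrent under every average-optimal policy $P$, and $P$ is unimprovable from it.*

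PROOF. Any pipeline vector can be reached from the empty one in $L$ periods. Hence, no recurrent class of $P$ has an average cost below the optimum. So a recurrent class $\mathcal R$ that $P$ reaches has exactly the optimal average cost.

In normalized costs, never ordering costs 0 per period. An inventory of $M$ or more costs at least $g(M)\ge M-2a(\Gamma+1)>0$. Therefore, $\mathcal R$ contains a vector with fewer than $M$ units on hand.

Start at any $s\in\mathcal R$, and let $P'$ differ from $P$ in finitely many periods. After these periods, $|I'_t-I_t|$ never increases. While positive, it decreases each time that $I_t<M$ and $D_t=M$. Thus, both systems are together at $s$ after a random time that lies beyond all the changes and has finite mean.

Consider the policy that restarts $P'$ at that time, over and over. By the renewal-reward theorem, its average cost would be below the optimum if the expected total cost difference between $P'$ and $P$ were negative. So $P$ is unimprovable from every vector in $\mathcal R$.

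By Lemma 3.3(i), the inventory position is at most $M$ throughout $\mathcal R$. During a long enough run of zero demands, $P$ must therefore stop ordering, and all outstanding orders arrive. One demand of $M$ then empties the system. Hence, $\mathcal R$ contains the empty vector. □

Lemma 5.1 allows us to apply Theorem 3.1, which gives the following.

**THEOREM 5.1** *Fix rational $h,p>0$. For i.i.d. demands, encoded as in Theorem 4.1, the optimal order problem is PSPACE-hard under the average-cost criterion. Theorem 4.2 also holds for average-optimal policies.*

### 5.2 Fractional Orders

Theorem 4.1 remains valid for real-valued orders. The reason is an integrality property of the kind studied in [4], which we verify directly. Let $S_t=X_1+\dots+X_t$, with $S_0=0$. From an empty start,

$$I_t=S_t-\min_{0\le s<t}\,(S_s+D_{s+1}+\dots+D_{t-1}).$$

Replace each $S_t$ by $\lfloor S_t+U\rfloor$, where one uniform variable $U\in[0,1)$ serves all periods. Since demands are integers, $I_t$ becomes $\lfloor S_t+U\rfloor-\lfloor S_t-I_t+U\rfloor$. This is $I_t$ rounded up or down without bias.

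The function $C$ is linear between integers, so the expected cost is unchanged. An integer initial pipeline is handled in the same way. Hence, the real and integer problems have the same optimal cost, and an optimal real-valued policy rounds to optimal integer policies for almost every $U$. In our instances this forces the same values of $S_1,\dots,S_L$.

### 5.3 Dual Sourcing

Sheopuri, Janakiraman and Seshadri [18] observed that dual sourcing generalizes the lost-sales model. Consider the discounted model with backlogging, holding cost $h$ and backlogging cost $b$. A regular supplier has lead time $L+1$ and unit cost 0. An express supplier has lead time 0 and unit cost $p$. Use the distribution (3), start with $M$ units on hand, and fix $b$ so that $b\bar\eta/2>p+h/(1-\alpha)$.

If the net inventory after the express order is below $M$, one more express unit saves at least $b\bar\eta/2$ and costs at most $p+h/(1-\alpha)$. An express unit that raises the net inventory above $M$ is better postponed. So it is optimal to order up to exactly $M$ from the express supplier.

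Let $O_t$ be the excess of the net inventory over $M$ in period $t$, and let $X_t$ be the regular order placed in period $t-L$. Then $O_{t+1}=(O_t+X_t-D_t)^+$, and the express order in period $t+1$ is $(D_t-O_t-X_t)^+$. Up to a constant and a factor $\alpha$, the cost is that of the lost-sales model. This gives the following.

**THEOREM 5.2** *In the infinite-horizon discounted dual-sourcing model with i.i.d. demands, encoded as in Theorem 4.1, computing an optimal regular order is PSPACE-hard.*

### 5.4 Correlated Demands

With backlogging, dual-balancing has a guarantee of 2 under arbitrary correlations [14]. It needs only the conditional distributions of future demands. With lost sales, the guarantee of [13] requires assumptions on the correlations, and its authors asked which assumptions are really needed. A separate and simpler reduction shows that no efficient policy can do without some. As in [13], we now allow time-dependent holding costs and information sets that contain more than past demands.

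**THEOREM 5.3** *Given a 3-SAT formula and a rational $R\ge1$, one can construct in polynomial time a lost-sales instance with $L=1$, correlated demands in $\{0,1\}$, side information and time-dependent holding costs, such that:*

*(i) the conditional distribution of the future demands, given any information set, can be listed in polynomial time;*

*(ii) the first order of any deterministic policy whose cost is at most $R$ times the optimum determines whether the formula is satisfiable.*

PROOF. Let the formula have $m$ variables and $n$ clauses. Put $\rho=2^{-m-4}/R$ and $\varepsilon=\rho/(4nR)$. Let $T=n+1$, $\alpha=p=1$ and $h_T=1/\varepsilon$. The other holding costs are zero.

After $X_1$ has been ordered, a signal is revealed. With probability $\varepsilon\rho$, it announces that there will be no demand. Otherwise it is a uniformly random truth assignment $z$, and exactly one unit will be demanded. This demand occurs in period $j\le n$ with probability $\varepsilon$ if $z$ satisfies clause $j$, and with probability 0 if not. It occurs in period $T$ with the remaining probability. Property (i) is immediate.

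Every policy costs at least $\rho X_1$, and ordering only $X_1=1$ costs exactly $\rho$.

Suppose that the formula is unsatisfiable. Order nothing at first. Given $z$, choose a violated clause $j$, and order one unit in period $j$ unless the demand has already occurred. No unit is left over, so the cost is at most $n\varepsilon$. Hence, a policy within a factor $R$ of the optimum has $X_1\le Rn\varepsilon/\rho=1/4$.

Suppose that the formula is satisfiable. With probability at least $2^{-m-1}$, the signal is a satisfying assignment. Given such a signal, consider a unit ordered in period $j\ge1$ when no demand has occurred so far. It is stranded if the demand occurs in period $j$, so it adds at least 1 to the expected cost. The demand occurs in period $T$ with probability at least $1/2$. Thus, the conditional cost is at least $(1-X_1)/2$. A policy within a factor $R$ of the optimum therefore has $2^{-m-2}(1-X_1)\le R\rho$, that is, $X_1\ge3/4$. □

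The mechanism in this proof is a rare event that strands one particular delivery. A late delivery can have the same effect, and for this reason the extension of the factor 2 to stochastic non-crossing lead times in [13, Section 5.3] needs an additional assumption.

To see this, let the lead times be i.i.d., equal to 1 with probability $1-\varepsilon$ and to 2 otherwise. Let $h=1$, and let the only demand be one unit in period 3. Ordering one unit in period 1 costs less than 1. The dual-balancing orders in periods 1 and 2 solve

$$(1-\varepsilon)q_1=\varepsilon p(1-q_1),\qquad\varepsilon(T-3)q_2=(1-\varepsilon)p(1-q_1-q_2).$$

Both tend to zero as $T\to\infty$ and then $\varepsilon\to0$. The expected lost-sales cost of that policy therefore tends to $p$, which is arbitrary. The guarantee of [13] for deterministic lead times is not affected.
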